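# PROCESS EMPOWERMENT AT THE COST OF ONE BLAHUT-ARIMOTO ITERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Process empowerment measures how much an agent that reacts to its observations can influence its future. In a Markovian environment with $n$ states, action set $\mathcal A$ and horizon $h$, Markovian Alternating Blahut-Arimoto (ABA) converges to it with iterations of cost $O(hn^2|\mathcal A|)$, but comes with no bound on their number. We introduce Sampled ABA, which returns the empowerment and a probing policy, both accurate to $\varepsilon$, in $\tilde O(n^2|\mathcal A|+h^2n|\mathcal A|/\varepsilon^2)$ operations in total. For $h\le\varepsilon^2n$ this is, up to logarithms, the cost of a single Markovian ABA iteration. The algorithm can also run on a simulator, without the transition function. We prove that the term $h^2n|\mathcal A|/\varepsilon^2$ is optimal up to logarithms for simulators of time-dependent dynamics. We also prove that no polynomial bound holds for Markovian ABA itself: from uniform policies, it can need $2^{\Omega(\sqrt n)}$ iterations to reach constant accuracy.

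## 1 INTRODUCTION

An agent without an external reward needs another criterion to decide which states are worth visiting. Empowerment provides one, by scoring a state with the information that the agent's behaviour from that state can carry about its future (Klyubin et al., 2005). Process empowerment is the variant in which the agent may react to what it observes (Tiomkin et al., 2025).

Its usefulness depends on its cost. The original ABA algorithm enumerates trajectories. Anonymous (2027, Theorem 2) showed that under Markovian dynamics the ABA equations can be written for Markov policies, which makes each iteration polynomial. That theorem leaves the total cost open, because its convergence statement is asymptotic. It also requires the transition function.

This work bounds the total cost, after three changes to the iteration. First, the policies are updated backwards in time with a soft maximum. Second, each expectation over next states is replaced by one sample. Third, the distribution of the final state is replaced by visit counts accumulated over the run. The key fact is that the bias introduced by sampling does not grow with the horizon. We then construct two families of environments. One shows that the resulting cost is optimal for time-dependent simulators, and the other shows that the unmodified iteration can be exponentially slow.

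## 2 Background and related work

### 2.1 Background

Let $\mathcal S$ have $n\ge2$ states, let $|\mathcal A|\ge2$, and fix a start state $s_0$ and a horizon $h=T+1$. Logarithms are natural. The transition function $P(s'\mid s,a)$ may depend on the timestep, although the notation omits this.

Process empowerment is $\mathcal E=\max_\pi I(\pi)$, where $I(\pi)=I[S_{T+1};S_1^T,A_0^T\mid s_0]$ and $\pi$ ranges over all history-dependent probing policies. Write $q^\pi$ for the law of $S_{T+1}$, and $c(s,a)=H(P(\cdot\mid s,a))$ for the entropy of the last transition. The Markov property gives
$$I(\pi)=H(q^\pi)-\mathbb E_\pi\,c(S_T,A_T).\tag{1}$$
For a positive distribution $q$, call $-\log q(y)$ the *price* of $y$, and define the reward $r_q=-\log q(S_{T+1})-c(S_T,A_T)$. Then
$$\mathbb E_\pi\,r_q=I(\pi)+\mathrm{KL}(q^\pi\|q)\ge I(\pi).\tag{2}$$

By *Markovian ABA* we mean the iteration as computed by Anonymous (2027, Appendix A). It evaluates the current policies and then updates all timesteps:
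$$\pi_t^+(a\mid s)\propto\pi_t(a\mid s)\,e^{G^\pi_t(s,a)},\qquad G^\pi_t(s,a)=\mathbb E_\pi[r_{q^\pi}\mid S_t=s,A_t=a].\tag{3}$$

We count arithmetic operations, exponentials, logarithms and random draws at unit cost. A *simulator* returns a sample of $P(\cdot\mid s,a)$ for any requested timestep, state and action. The notation $\tilde O$ hides logarithms of the parameters, including the inverse failure probability.

### 2.2 Related Work

Backward updates appear in the Blahut-Arimoto algorithm for directed information (Naiss & Permuter, 2013) and in mirror descent for concave utilities (Moreno et al., 2024). Milosevic et al. (2026) prove an $O(1/K)$ rate after $K$ iterations for a related sum of state entropies, using a step size of order $h^{-2}$. For (1), the argument of Arimoto (1972) gives an exact backward method that needs $h\log|\mathcal A|/\varepsilon$ iterations, as recalled in Section 3.1.

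One can also combine dynamic programming with Frank-Wolfe (Hazan et al., 2019) or with cutting planes (Jiang et al., 2020), at the cost of about $n$ planning calls. All these methods process the whole transition function at every timestep of every pass.

| Method | Total operations, given the table of $P$ |
|---|---|
| Markovian ABA | $2^{\Omega(\sqrt n)}$ in the worst case (Theorem 4) |
| Exact backward updates | $\tilde O(h^2n^2\lvert\mathcal A\rvert/\varepsilon)$ |
| Cutting planes | $\tilde O(hn^3\lvert\mathcal A\rvert)$ |
| Sampled ABA (Theorem 2) | $\tilde O(n^2\lvert\mathcal A\rvert+h^2n\lvert\mathcal A\rvert/\varepsilon^2)$ |

Table 1: Cost of accuracy $\varepsilon$ for dense time-homogeneous dynamics.

Several of our ingredients are known. The game between a policy and a count-based forecaster is due to Tiapkin et al. (2023), who maximize visitation entropy by planning on an estimated model. Soft backups come from Ziebart et al. (2010), and the linearity of exponentiated values from Todorov (2006). Lanctot et al. (2009) sample the moves of nature inside a regret minimizer, and Li et al. (2022) obtain optimal simulator bounds for linear rewards by online learning.

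Iteration (3) is natural policy gradient with a changing reward. With a fixed reward, that method has a rate independent of $n$ (Agarwal et al., 2021). Theorem 4 shows that this fails for empowerment. Its proof uses the fact that composed tent maps oscillate exponentially often, as in Telgarsky (2016).

## 3 Sampled ABA for the Markov case

We first analyse one sampled backward pass in Proposition 1. Theorem 2 then bounds the error of the whole algorithm, and a final note gives its cost.

### 3.1 A backward pass with one sample per transition

Fix Markov policies $\pi$, a positive distribution $q$ and a step size $\eta>0$. For $t=T,\dots,0$, draw one fresh $s'\sim P(\cdot\mid s,a)$ for each $(s,a)$, and set
$$G_t(s,a)=\begin{cases}-\log q(s')-c(s,a),&t=T,\\ V_{t+1}(s'),&t<T,\end{cases}$$
$$V_t(s)=\frac1\eta\log\sum_a\pi_t(a\mid s)\,e^{\eta G_t(s,a)},\qquad \pi^+_t(a\mid s)=\pi_t(a\mid s)\,e^{\eta(G_t(s,a)-V_t(s))}.\tag{4}$$

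**Proposition 1 (Sampled backward pass).** *Let $\pi$ be strictly positive, and let $-\log q(s')-c(s,a)$ lie in an interval of length $R$ for all $s,a,s'$.*

*(i) For every horizon, $\mathbb E\,e^{\eta V_0(s_0)}\le\exp\big(\eta\,\mathbb E_\pi r_q+\eta^2R^2/8\big)$.*

*(ii) For every probing policy $\pi'$, with state-action marginals $x_t'$,*
$$V_0(s_0)=\mathbb E_{\pi'}r_q-\frac1\eta\sum_{t=0}^T\Big\langle x_t',\log\frac{\pi_t^+}{\pi_t}\Big\rangle+\sum_{t=0}^TM_t,$$
*where $M_T,\dots,M_0$ are martingale differences, each conditionally confined to an interval of length $R$.*

*Proof.* For (i), put $Z_t(s)=\mathbb E\,e^{\eta V_t(s)}$. The samples at timestep $t$ are independent of $V_{t+1}$, so for $t<T$,
$$Z_t(s)=\sum_{a,s'}\pi_t(a\mid s)P(s'\mid s,a)Z_{t+1}(s').$$
This is policy evaluation for the terminal payoff $e^{\eta r_q}$. Hence $Z_0(s_0)=\mathbb E_\pi e^{\eta r_q}$, and Hoeffding's lemma gives (i).

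For (ii), let $\bar G_t$ be the expectation of $G_t$ given the samples at later timesteps, and let $M_t=\langle x_t',G_t-\bar G_t\rangle$. All $G_t$ and $V_t$ stay in the given interval, which proves the claim about $M_t$.

For $t<T$ we have $\langle x_t',\bar G_t\rangle=\langle x_{t+1}',V_{t+1}\rangle$, while $\langle x_T',\bar G_T\rangle=\mathbb E_{\pi'}r_q$. Telescoping gives
$$\sum_t\langle x_t',G_t-V_t\rangle=\mathbb E_{\pi'}r_q-V_0(s_0)+\sum_tM_t.$$
Finally, $G_t-V_t=\eta^{-1}\log(\pi_t^+/\pi_t)$ by (4). □

The exact backward method of Table 1 takes $q=q^\pi$ and $\eta=1$, and uses expectations in place of samples. Then (ii) holds with $M_t=0$. Choosing $\pi'=\pi^+$ and using data processing gives $V_0(s_0)\le I(\pi^+)$. Choosing $\pi'$ optimal and summing over $K$ iterations shows that the best iterate has error at most $h\log|\mathcal A|/K$.

### 3.2 ABA with a bound on its total cost

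Given $K\ge1$ and $\delta\in(0,1)$, define
$$\Lambda=\log\frac{4|\mathcal A|}\delta,\qquad R=\log\big(n^2(K+1)\big),\qquad\eta=\frac1R\sqrt{\frac{h\Lambda}K},\qquad\varepsilon_K=R\sqrt{\frac{h\Lambda}K}.$$

**Algorithm 1** Sampled ABA

1. **Initialize** $\pi^1$ uniformly, and set $N(y)=1$ for every state $y$.
2. **For** $k=1,\dots,K$:
   - Run $n$ rollouts of $\pi^k$ from $s_0$, and add their final states to the counts $N$.
   - Set $\hat q_k=N/(n(k+1))$.
   - Apply (4) to $\pi^k$ and $\hat q_k$, obtaining $V^k$ and $\pi^{k+1}$.
3. **Output** $\hat{\mathcal E}=\frac1K\sum_kV_0^k(s_0)$, and the policy $\bar\pi$ that draws $k$ uniformly and then follows $\pi^k$.

**Theorem 2 (Finite-time computation of process empowerment).** *In every Markovian environment, all iterates of Algorithm 1 are Markov, and each iteration uses $O(hn|\mathcal A|)$ operations and simulator calls. With probability at least $1-\delta$,*
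$$\mathcal E-2\varepsilon_K\;\le\;\hat{\mathcal E}\;\le\;I(\bar\pi)+4\varepsilon_K\;\le\;\mathcal E+4\varepsilon_K.$$
*Consequently, given $c$, a total of $\tilde O(h^2n|\mathcal A|/\varepsilon^2)$ operations and simulator calls suffices for $|\hat{\mathcal E}-\mathcal E|\le\varepsilon$ and $I(\bar\pi)\ge\mathcal E-\varepsilon$.*

*Proof.* The form and cost of the iterations follow from (4). For the error, the proof has three steps. We compare $\hat{\mathcal E}$ with $\mathcal E$, then with the average reward of the iterates, and finally compare that average with $I(\bar\pi)$.

We exclude four events, each of probability at most $e^{-\Lambda}\le\delta/4$. We use the Azuma-Hoeffding inequality in this form: a sum of $m$ martingale differences with conditional ranges at most $R$ exceeds $R\sqrt{m\Lambda/2}$ with probability at most $e^{-\Lambda}$.

Write $r_k=r_{\hat q_k}$. It takes values in $[-\log n,\log(n(K+1))]$, an interval of length $R$. Both $r_k$ and $\pi^k$ are determined before the $k$-th backward pass, so Proposition 1 applies conditionally on the past.

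*Step 1.* Apply Proposition 1(ii) with an optimal $\pi'$ and sum over $k$. By (2), $\mathbb E_{\pi'}r_k\ge\mathcal E$. The logarithms telescope to at most $h\log|\mathcal A|$, and there are $Kh$ martingale differences. Outside a first event,
$$\hat{\mathcal E}\ge\mathcal E-\frac{h\log|\mathcal A|}{\eta K}-R\sqrt{\frac{h\Lambda}{2K}}\ge\mathcal E-2\varepsilon_K.$$

*Step 2.* By Proposition 1(i), the partial products of
$$\exp\big(\eta V_0^k(s_0)-\eta\,\mathbb E_{\pi^k}r_k-\eta^2R^2/8\big)$$
form a supermartingale. By Markov's inequality, outside a second event,
$$\hat{\mathcal E}\le\frac1K\sum_k\mathbb E_{\pi^k}r_k+\frac{\eta R^2}8+\frac\Lambda{\eta K}\le\frac1K\sum_k\mathbb E_{\pi^k}r_k+\frac98\varepsilon_K.\tag{5}$$

*Step 3.* Put $q_k=q^{\pi^k}$ and $\bar q=\frac1K\sum_kq_k=q^{\bar\pi}$. Let $Y_1,\dots,Y_J$ be the final states of the $J=Kn$ rollouts, and let $p$ be their empirical distribution. Let $\ell_j\in[0,R]^{\mathcal S}$ be minus the logarithm of the normalized counts just before rollout $j$.

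If rollout $j$ belongs to iteration $k$, then $Y_j$ has conditional law $q_k$. Counts only increase, so $-\log\hat q_k\le\ell_j+\log\frac{k+1}k$ at every state. Outside a third event, it follows that
$$\frac1K\sum_k\langle q_k,-\log\hat q_k\rangle\le\frac1J\sum_j\ell_j(Y_j)+\frac{\log(K+1)}K+R\sqrt{\frac\Lambda{2J}}.\tag{6}$$
Multiplying the successive normalized counts gives
$$\sum_j\ell_j(Y_j)=\log\binom{J+n-1}{n-1}+\log\frac{J!}{\prod_y(Jp(y))!}\le n\log\big(e(K+1)\big)+JH(p).\tag{7}$$

Now apply Azuma-Hoeffding to the indicator of each of the $2^n$ subsets of $\mathcal S$. Outside a fourth event,
$$\|p-\bar q\|_{\rm TV}\le\sqrt{(n\log2+\Lambda)/(2J)}.$$
The distribution $\tilde q=(J\bar q+1)/(J+n)$ has prices in $[0,R]$. Therefore
$$H(p)\le\langle p,-\log\tilde q\rangle\le H(\bar q)+\frac1K+R\sqrt{\frac{n\log2+\Lambda}{2J}}.\tag{8}$$

Combine (6)–(8), using $n\ge2$ and $\Lambda\ge\log8$. The terms with denominator $K$ total at most $2R/K\le\sqrt2\,\varepsilon_K$. The two square-root terms are at most $\varepsilon_K/2$ and $2\varepsilon_K/3$. Subtracting $\mathbb E_{\bar\pi}c$ and using (1),
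$$\frac1K\sum_k\mathbb E_{\pi^k}r_k\le I(\bar\pi)+2.6\,\varepsilon_K.$$
With (5) and $I(\bar\pi)\le\mathcal E$, this proves the chain of inequalities. Some $K=\tilde O(h/\varepsilon^2)$ makes $6\varepsilon_K\le\varepsilon$. □

When time-homogeneous dynamics are given as a table, the entropies $c$ and a constant-time simulator are built in $O(n^2|\mathcal A|)$ operations. This gives the last row of Table 1. For $h\le\varepsilon\sqrt n$, the total is nearly linear in the size of the table. Appendix A shows how to obtain $c$ from a simulator.

## 4 Hard environments and lower bounds

This section answers two questions: (1) whether fewer simulator calls could suffice, and (2) whether Markovian ABA has a polynomial bound of its own.

### 4.1 The number of simulator calls

The following is a bandit lower bound in the style of Auer et al. (2002), applied at every timestep and state.

**Proposition 3 (Optimality for time-dependent dynamics).** *Let $n\ge4$, $T\ge2$ and $\varepsilon\le1/750$. Suppose an algorithm, given $c$ and a simulator of any time-dependent dynamics, returns with probability at least $0.9$ a policy with $I(\pi)\ge\mathcal E-\varepsilon$. Then in some environment it makes $\Omega(h^2n|\mathcal A|/\varepsilon^2)$ calls in expectation.*

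*Proof.* Take $m=n-3$ live states, including $s_0$, and three absorbing states $o,o',o''$. From a live state the dynamics are as follows.

- At $t=0$, the agent moves to a uniformly random live state.
- At $0<t<T$, it stops with probability $1/T$, and otherwise moves to a uniformly random live state.
- At $t=T$, it moves to $o''$.

A stop leads to $o'$ with probability $1/3$, and otherwise to $o$. Each pair $(t,s)$ has one secret action, chosen independently and uniformly, for which $1/3$ is replaced by $1/3+\gamma$. Here $\gamma=50\varepsilon\le1/15$.

We have $c=0$, and a stop occurs with probability $w=1-(1-1/T)^{T-1}\ge1/2$. Let $\phi$ be the probability that the action taken at the stop was secret, given that a stop occurs. With $H_2$ the binary entropy,
$$I(\pi)=H_2(w)+wH_2(1/3+\gamma\phi).$$
Since $H_2'\ge0.4$ on $[1/3,2/5]$, accuracy $\varepsilon$ forces $\phi\ge0.9$. Thus $\mathbb E\phi\ge0.81$.

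The quantity $\phi$ is a weighted average, with weights at most $2/(Tm)$, of the probabilities of playing the secret action at each $(t,s)$. The action law of a given policy at $(t,s)$ does not depend on the secrets, so it can be treated as the algorithm's guess.

Fix $(t,s)$, and abort the algorithm if it exceeds $b=|\mathcal A|T/(250\gamma^2)$ calls there. Compare with the environment that has no secret at $(t,s)$. Each call to the secret action contributes at most $5\gamma^2/T$ to the KL divergence between transcripts, and other calls contribute nothing. Averaging Pinsker's inequality over the secret, the probability of guessing it without aborting is at most
$$\frac1{|\mathcal A|}+\sqrt{\frac{5\gamma^2b}{2|\mathcal A|T}}\le0.6.$$
If $C$ is the expected total number of calls, Markov's inequality now gives $0.81\le0.6+2C/(Tmb)$. Hence $C\ge Tmb/10$. □

### 4.2 The number of Markovian ABA iterations

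**Theorem 4 (Markovian ABA can take exponential time).** *There is a constant $\varepsilon_0>0$ with the following property. For infinitely many $n$, some time-homogeneous environment with $n$ states, two actions, $T\le n$ and rational probabilities of $O(n)$ bits makes iteration (3), started from uniform policies $\pi^0$, satisfy*
$$I(\pi^k)\le\mathcal E-\varepsilon_0\qquad\text{for all }k\le2^{\varepsilon_0\sqrt n}.$$

*Proof.* The proof has four steps. We define an oscillating recursion, encode it in rarely visited states, and show that (3) follows it. We then show that the oscillation makes the best state look bad, so the policy avoids it.

Let $D$ be a large integer. All implied constants are absolute. Write $\sigma(z)=1/(1+e^{-z})$ and $\Delta x^k=x^{k+1}-x^k$.

*Step 1: an oscillator.* Put $\alpha=1/20$ and $v=2^{-D}/1000$. For $1\le j\le D$, put
$$B_j=100(D+D^22^{j-D}),\qquad\mu_j=\tfrac14(1/D+2^{j-D}),\qquad\lambda_j=2+2\mu_j.$$
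Then $\lambda_j\le3$, $B_{j+1}\le2B_j$ and $\prod_j(1+\mu_j)\le3$. Both $B_D$ and $\sum_jB_j$ are $\Theta(D^2)$. Define
$$\psi_j(x)=-\frac1{B_j}\Big[\log\big(\sigma(B_jx)+e^{-B_j}\big)+\log\big(\sigma(-B_jx)+e^{-B_j}\big)\Big].$$
The two logarithms have derivatives of opposite signs and of size at most $B_j$, so $\psi_j$ is 1-Lipschitz. Their arguments are within a factor 2 of $1$ and $e^{-B_j\min(|x|,1)}$, in some order. Thus $|\psi_j(x)-\min(|x|,1)|\le2/B_j$.

For $j\ge2$ let $f_j=\lambda_j(\psi_{j-1}-d_j)$, where $d_j=1/2$ for $j<D$ and $d_D=2$. Then $|f_j|\le7$ and $f_D\le-1$. For $k\in\mathbb Z$ define
$$X_1^k=vk,\qquad X_j^k=\alpha\sum_{i\ge1}(1-\alpha)^{i-1}f_j(X_{j-1}^{k-i}).$$
These sequences satisfy
$$\Delta X_1^k=\alpha\big(v(k+20)-X_1^k\big),\qquad\Delta X_j^k=\alpha\big(f_j(X_{j-1}^k)-X_j^k\big).\tag{9}$$
By induction on $j$, we have $|\Delta X_j^k|\le v_j:=3\cdot2^{j-1}v$. So (9) puts $X_j^k$ within $20v_j$ of $f_j(X_{j-1}^k)$.

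To count oscillations, temporarily set $d_D=1/2$, which only translates $X_D$. The inequality $6/B_{j-1}+3v_{j-1}+20v_j\le\mu_j$ gives
$$|X_{j-1}^k|\ge1\ \Rightarrow\ X_j^k\ge1,\qquad|X_{j-1}^k|\le v_{j-1}\ \Rightarrow\ X_j^k\le-1.$$
Each crossing of $[-1,1]$ by $X_{j-1}$ therefore produces two crossings by $X_j$. During the $W=2/v$ steps from $k=-1/v$ to $k=1/v$, the sequence $X_1$ crosses once. Hence $X_D$ has total variation at least $2^D$. By Cauchy-Schwarz, $\sum_k(\Delta X_D^k)^2\ge2\rho W$ over this window, where $2\rho=2000^{-2}$.

Choose $k_0$ in the window to minimize the partial sum $\sum_{-1/v\le i<k_0}\big((\Delta X_D^i)^2-\rho\big)$. This minimum is at most $0$, the full sum is at least $\rho W$, and each term is at most $1$. Thus $k_*:=1/v-k_0\ge\rho W$, so $k_*=\Theta(2^D)$, and
$$\sum_{0\le i<k}(\Delta X_D^{k_0+i})^2\ge\rho k\qquad(0\le k\le k_*).\tag{10}$$

*Step 2: the environment.* Put
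$$\xi=e^{-10D},\qquad B_0=8B_1,\qquad m_0=\xi,\qquad m_{j+1}=m_j\xi^2e^{-B_j}.$$
For $j\ge2$ put $\kappa_j=\alpha\lambda_jB_j/B_{j-1}\le0.3$.

The actions are $+$ and $-$. They matter only at *units* $0,\dots,D$, at *corridor states* $1,\dots,L$, and at one state $g$. Every other state except $s_0$ is absorbing. Probability left unassigned below goes to the absorbing state $o$.

- **Start.** State $s_0$ moves to unit $j$ with probability $m_j$. For $1\le j<D$, it moves to each of $y_j^+,y_j^-$ with probability $m_j\xi e^{-B_j}$, and to $y_j^0$ with probability $\nu_j=m_j\xi e^{-d_{j+1}B_j/2}$. Otherwise it moves to corridor state 1.
- **Unit 0.** Action $\pm$ moves to $y_0^\pm$ with probability $\xi_\pm$, where $\xi_-=\xi e^{-2B_1}$ and $\xi_+=\xi_-e^{B_1v(k_0+20)}$. Action $+$ also moves to $o'$ with probability $B_1v/\log2$.
- **Outputs of unit $j\ge1$.** Action $\pm$ moves to $w_j^\pm$ with probability $\alpha$. If $j<D$, it also moves to $y_j^\pm$ with probability $\xi$.
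- **Inputs of unit 1.** Action $\pm$ moves to $y_0^\mp$ with probability $\alpha$.
- **Inputs of unit $j\ge2$.** Action $+$ moves to each of $y_{j-1}^+,y_{j-1}^-$ with probability $\kappa_j$. Action $-$ moves to $y_{j-1}^0$ with probability $2\kappa_j$.
- **Corridor.** Action $+$ advances, with state $L$ leading to $g$. Action $-$ *quits*, moving to $o'$ with probability $1/3$.
- **State $g$.** Action $-$ moves to $o'$ with probability $1/3+\gamma$. With probability $\beta$, action $+$ copies the transition of action $+$ at unit $D$. Otherwise it moves to $o'$ with conditional probability $p$.

The constant $\gamma\in(0,1/6]$ and the length $L$ are chosen in Step 4. No implied constant before that choice depends on them. To define $\beta$ and $p$, let
$$r^0=-\alpha\log(\alpha m_D)-2\kappa_D\log\nu_{D-1}+(1-\alpha-2\kappa_D)\log\tfrac32=\Theta(D^2).$$
Set $\beta=1/(10r^0)$, and let $p$ solve
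$$\beta r^0+(1-\beta)\big(\log\tfrac32+p\log2\big)=\log\tfrac32+(\tfrac13+\gamma)\log2.\tag{11}$$
Then $\beta B_D=\Theta(1)$, and $p=\frac13+\gamma-\frac1{10\log2}+o(1)$ lies in $(0,1)$.

Take $T=L+2$. Every trajectory is absorbed by time $T$, so $I(\pi)=H(q^\pi)$ and $G^\pi$ is the expected price of the final state. Each decision state is reachable at only one timestep. Iteration (3) adds $G(+)-G(-)$ to its logit $\log(\pi(+)/\pi(-))$. Denote the logits by $\theta_j$ at unit $j$, by $\zeta_i$ at corridor state $i$, and by $z$ at $g$. All start at zero. Put $x_j=\theta_j/B_j$ for $j\ge1$.

*Step 3: the units follow the oscillator.* We prove by induction that for $k\le k_*$,
$$|\theta_0^k|\le3B_1,\qquad|x_j^k|\le8\ \ (j\ge1),\qquad\Pr\nolimits_{\pi^k}(\text{visit }g)\le\xi m_De^{-9B_D}.\tag{12}$$
Fix $k$ and assume (12) at all earlier iterations. We establish the first two bounds here and the third in Step 4. The argument also covers $k=0$.

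At each earlier iteration, all prices are $O(D^2)$. The prices of $o$ and $o'$ are $\log\frac32+O(\xi)$ and $\log3+O(\xi)$. Each $y$-state with index $j$ has mass at least $m_j\xi e^{-B_j}$, so unit $j+1$ changes its mass by a factor $1+O(\xi)$. By (12), the contribution of $g$ to every final state is also a factor $1+O(\xi)$.

Write $\approx$ for equality up to $O(D^2\xi)$. For $j\ge1$, the price of $w_j^+$ minus that of $w_j^-$ is $\approx-\theta_j$. For $j\ge2$, the inputs of unit $j$ contribute $\approx\kappa_jB_{j-1}(\psi_{j-1}(x_{j-1})-d_j)$ to $G(+)-G(-)$. Treating units 0 and 1 in the same way, we obtain
$$\Delta\theta_0\approx B_1v,\qquad\Delta x_1\approx\alpha\Big(\frac{\theta_0}{B_1}+v(k_0+20)-x_1\Big),\qquad\Delta x_j\approx\alpha\big(f_j(x_{j-1})-x_j\big).\tag{13}$$
These recursions give the first two bounds in (12) at iteration $k$. Since $f_D\le-1$, they also give $x_D^i\le-\alpha/2$ for $1\le i\le k$.

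Let $E^i=\max_{j\ge1}6^{-j}|x_j^i-X_j^{k_0+i}|$. Each $f_j$ is 3-Lipschitz, so (9) and (13) give
$$E^0=O(1),\qquad E^{i+1}\le(1-\alpha/2)E^i+O(k_*D^2\xi).$$
After the first $O(D)$ iterations, therefore, $|x_D^i-X_D^{k_0+i}|\le4^{-D}$. By (10),
$$\sum_{i<k}(\Delta x_D^i)^2\ge\rho k-O(D).\tag{14}$$

*Step 4: the oscillation hides $g$.* At unit $D$ we have $G(-)\approx r^0+\alpha\log(1+e^{\theta_D})$ and $G(+)=G(-)+\Delta\theta_D$. By (11),
$$\Delta z\approx\beta B_D\,\Delta x_D+\beta\alpha\log(1+e^{\theta_D}).$$
The last term is at most $\xi$ after iteration 0. Hence $z^0,\dots,z^k$ lie in a fixed bounded interval, and (14) gives
$$\sum_{i<k}(\Delta z^i)^2\ge(\beta B_D)^2\rho k-O(D).$$

The value of $g$ minus the value of quitting is the increment of $\zeta_L$. Thus
$$\Delta\zeta_L\approx\gamma\log2+\sigma(z)\Delta z.$$
The function $\Phi(z)=\log(1+e^z)$ has derivative $\sigma$ and is strongly convex on that bounded interval. So $\sigma(z)\Delta z\le\Delta\Phi(z)-c_0(\Delta z)^2$ for an absolute constant $c_0>0$. Summing gives absolute constants $c_1,C_1>0$ with
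$$\zeta_L^k\le(\gamma\log2-c_1)k+C_1D.$$
Choose $\gamma=\min(c_1,1/6)$. Then $\zeta_L^k\le C_1D$.

Along the corridor, $\Delta\zeta_i=\sigma(\zeta_{i+1})\Delta\zeta_{i+1}$ holds exactly. By convexity this is at most $\Delta\Phi(\zeta_{i+1})$. Summing over iterations gives $e^{\zeta_i^k}\le(1+e^{\zeta_{i+1}^k})/2$, and therefore
$$e^{\zeta_i^k}\le1+2^{i-L}e^{C_1D}.$$
At all but $O(D)$ corridor states, the policy thus advances with probability at most $2/3$. Since $\xi m_De^{-9B_D}=e^{-O(D^2)}$, choosing $L$ to be a sufficiently large constant times $D^2$ proves the third bound in (12). This completes the induction.

By (12), $I(\pi^k)=H_2(1/3)+o(1)$ for every $k\le k_*$. The policy that crosses the corridor and plays $-$ at $g$ attains $H_2(1/3+\gamma)-o(1)$. The gap is a positive constant, while $n=\Theta(D^2)$ and $k_*=\Theta(2^D)$.

Finally, every nonzero transition probability is at least $e^{-O(D^2)}$. We can round the transition laws to rationals of $O(D^2)$ bits with relative error at most $\xi$. The resulting errors are absorbed by $\approx$, and the exact corridor identity is unaffected. □

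## 5 DISCUSSION

Theorem 4 is compatible with the asymptotic convergence of Markovian ABA. Its cause is that (3) values a state by the policy currently used there. A policy that lags behind oscillating prices makes a good state look bad. The backward update (4) values the state after its policy has responded, which is why Proposition 1(ii) telescopes for any sequence of prices.

Sampling helps when actions have many possible outcomes and the required accuracy is moderate. With very few outcomes per action, the exact backward method already has cheap passes and depends better on $\varepsilon$. At very high accuracy, or for $h$ beyond about $\varepsilon^2n^2$, cutting planes have the better bound. These are worst-case comparisons, and no experiments are reported here.

Proposition 3 concerns finding a policy from a simulator of time-dependent dynamics. It does not settle the optimal dependence on $h$ for time-homogeneous dynamics, or for estimating the value alone.

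## 6 Conclusion

The convergence theorem for Markovian ABA can be strengthened to a bound on the total cost, once the iteration is modified. This work establishes the following:

- Process empowerment and a near-optimal probing policy can be computed in $\tilde O(n^2|\mathcal A|+h^2n|\mathcal A|/\varepsilon^2)$ operations.
- A simulator can replace the transition function. Given the last-step entropies, the number of calls is optimal up to logarithms for time-dependent dynamics.
- Unmodified Markovian ABA can need $2^{\Omega(\sqrt n)}$ iterations for constant accuracy.

## A Practical computation of Sampled ABA

The proof of Theorem 2 applies to the objective (1) with any function $c$ taking values in $[0,\log n]$. Replacing $c$ by an estimate with uniform error $\varepsilon$ changes every value of that objective by at most $\varepsilon$. It therefore suffices to estimate $c$ beforehand, clip it to this interval, and rescale $\varepsilon$ and $\delta$ by constants.

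**A transition table.** The entropies are computed directly. The alias method builds a constant-time sampler for each row in time linear in its length (Vose, 1991). Both steps are linear in the size of the table.

**A simulator that also reports the probability of its sample.** Average $\min\{-\log P(s'\mid s,a),\log(n/\varepsilon)\}$ over $\tilde O(\varepsilon^{-2})$ samples for each pair $(s,a)$. Truncation contributes a bias of at most $\varepsilon/e$, because $x\log(\varepsilon/(nx))\le\varepsilon/(en)$ for all $x>0$. Hoeffding's inequality and a union bound control the sampling error. The total cost remains $\tilde O(h^2n|\mathcal A|/\varepsilon^2)$, which is sublinear in the size of the table for short horizons.

**A simulator alone.** Use the empirical entropy of $m\ge2$ samples for each pair. Its bias is at most $(n-1)/m$ in absolute value (Paninski, 2003). Changing one sample changes it by at most $2\log m/m$ (Antos & Kontoyiannis, 2001). By McDiarmid's inequality and a union bound, $m=\tilde O(n/\varepsilon+\varepsilon^{-2})$ suffices. The total cost is $\tilde O(n^2|\mathcal A|/\varepsilon+h^2n|\mathcal A|/\varepsilon^2)$.
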